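# VALIDATING THE LOOK-AHEAD CAN BE WORSE THAN FIXING IT IN MONTE CARLO PRICING OF BERMUDAN OPTIONS

Claude

*Autonomous unpublished manuscript*

The dynamic look-ahead algorithm computes, at each exercise date, one estimate of the continuation value for every look-ahead, and keeps the estimate whose exercise rule earns most on a validation sample. We ask what this choice achieves. For fixed linear regression spaces containing the continuation values, and under regularity conditions, we derive the limit law of the whole recursion. We then consider an asset selling problem with $T$ dates and $n$ paths, split in fixed proportions, and let first $n$ and then $T$ tend to infinity. Every sequence of look-aheads fixed in advance has expected loss of order $1/n$, whereas validation over all look-aheads has expected loss of exact order $T^{2/3}/n$. We also determine how this loss depends on the size of the validation sample. Finally, in the same problem, a suitable average of the candidates has loss of order $(\log T)^2/(Tn)$, and no deterministic average has a smaller order.

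## 1. Introduction

A Bermudan option can be exercised at one of finitely many dates. In an arbitrage free model its price is the value of an optimal stopping problem,

$$
V_0=\sup_{\tau\in\mathcal T(1,\dots,T)}\mathbf E f_\tau(X_\tau), \tag{1.1}
$$

where $X$ is a Markov process, $f_t$ is the discounted payoff and $\tau$ ranges over the stopping times with values in $\{1,\dots,T\}$. Regression based Monte Carlo methods estimate the continuation values backward in time. The estimates define an exercise rule, whose expected payoff is a lower bound for $V_0$. We call the gap the *loss*.

These methods differ in the response that is regressed on the current state. Tsitsiklis and Van Roy [14] use the estimated value at the next date, and Longstaff and Schwartz [11] use the cash flow up to maturity. Egloff [4] connects the two by a look-ahead parameter $w$. Egloff, Kohler and Todorovic [5] simulate new partial paths at each date and choose $w$, date by date, to maximize the lower bound on a validation sample.

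The proofs in [5] bound the error of the chosen estimate by the sum of the errors of all candidates. They would therefore apply to any method of choice. The central limit theorem of [2] and the later bounds that we know of, such as [1] and [16], do not treat the choice either. It is natural to expect that validation does about as well as the best look-ahead, and at the very least as well as the worst.

We show that even the second expectation is false. Consider the asset selling problem of Section 4, where the continuation values are constants and are estimated by constants. Let the learning sample size $n_l$ tend to infinity for fixed $T$. The limit of $n_l$ times the expected loss then has the following order in $T$.

| Use of the candidates | Order |
|---|---|
| Validation over all look-aheads, with $n_v$ proportional to $n_l$ validation paths | $T^{2/3}$ |
| Any look-aheads fixed in advance | $1$ |
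| Best deterministic average | $(\log T)^2/T$ |

Each entry is both an upper and a lower bound. Validation comes within a constant factor of a fixed look-ahead only when $n_v$ reaches $Tn_l^{3/2}$, up to logarithmic factors.

The effect comes from the interplay of the two new ingredients of [5]. The validation criterion is locally a Brownian motion, which tends to attain its maximum at an extreme candidate. The chosen estimate enters the responses at earlier dates, where the new paths add independent noise to it. Extreme errors are thus selected and extended again and again.

Several of our tools are known. Brownian limits with parabolic drift are the basis of cube root asymptotics [8]. Yang [15] showed that comparing classifiers can require a validation sample much larger than the learning sample, and Maillard [12] approximated a hold-out criterion by a Brownian motion with drift. These works concern a single optimization or selection. Our subject is the feedback between successive selections, for which we know of no earlier result. Averages of multi-step responses are standard in reinforcement learning; see [3]. Our weights, and the trace norm argument for their optimality, are taken from work on private counting [6, 7, 9]. What we add is their connection with the look-ahead recursion.

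Section 2 introduces the responses and Section 3 the algorithms. The main results are stated in Section 4. Section 5 explains the exponent $2/3$, and the proofs are given in Section 6.

## 2. Optimal stopping and look-ahead responses

Let $T\ge2$, and let $X_1,\dots,X_T$ be a Markov process on a compact set $\mathcal X\subset\mathbb R^d$ with marginal laws $\mu_t$. Assume $0\le f_t\le L$. The continuation values $q_t$ and the value functions $v_t$ satisfy

$$
q_T=0,\qquad v_t=\max(f_t,q_t),\qquad q_t(x)=\mathbf E[v_{t+1}(X_{t+1})\mid X_t=x].
$$

We put $q_0=V_0=\mathbf Ev_1(X_1)$.

Bounded functions $h=(h_1,\dots,h_T)$ with $h_T=0$ define the rule which stops at the first $t$ with $f_t(X_t)\ge h_t(X_t)$. Denote its loss by $\mathcal L(h)$, and set

$$
I_{t,r}(h)=\prod_{t<u<r}1\{f_u(X_u)<h_u(X_u)\}.
$$

Throughout, $0\le w\le T-t-1$ and $s=t+w+1$. The response with look-ahead $w$, written $\vartheta_{t+1:w}(f,h)$ in [5], is

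$$
Y_t^w(h)=\sum_{r=t+1}^{s}I_{t,r}(h)f_r(X_r)1\{f_r(X_r)\ge h_r(X_r)\}+I_{t,s+1}(h)h_s(X_s).
$$

Let $D_r(h)$ be the event that $h$ and $q$ prescribe different decisions at $X_r$. At $X_r$ we have

$$
f_r1\{f_r\ge h_r\}+q_r1\{f_r<h_r\}=v_r-|f_r-q_r|1_{D_r(h)}.
$$

Telescoping gives

$$
\begin{aligned}
Y_t^w(h)=q_t(X_t)&+\sum_{r=t+1}^{s}I_{t,r}(h)\Big\{v_r(X_r)-q_{r-1}(X_{r-1})-|f_r-q_r|(X_r)1_{D_r(h)}\Big\}\\
&+I_{t,s+1}(h)(h_s-q_s)(X_s).
\end{aligned}\tag{2.1}
$$

In particular, $Y_t^w(q)-q_t(X_t)$ is the sum over $t<r\le s$ of the martingale differences

$$
\delta_{t,r}=I_{t,r}(q)\{v_r(X_r)-q_{r-1}(X_{r-1})\}.
$$

Taking $t=0$ and $s=T$ in (2.1), we also get

$$
\mathcal L(h)=\sum_{r=1}^{T-1}\mathbf E\big[I_{0,r}(h)|f_r-q_r|(X_r)1_{D_r(h)}\big]. \tag{2.2}
$$

## 3. Monte Carlo algorithms

We use the sampling scheme of [5] with the largest possible maximal look-ahead. Simulate $n_l$ learning paths and $n_v$ validation paths $(X_{i,t})_t$, all independent. From every point $X_{i,t}$ with $t<T$, simulate a new branch up to time $T$. Given the original paths, the branches are independent. Let $Y_{i,t}^w(h)$ be the response computed on the branch from $X_{i,t}$.

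We keep the regression spaces fixed, so that only the look-ahead is chosen. The space $\mathcal H_t$ is spanned by the coordinates of a continuous vector function $\phi_t$, and $G_t=\mathbf E\,\phi_t(X_t)\phi_t(X_t)^\top$ is assumed to be invertible.

Set $\hat q_T=0$ and suppose that $\hat q_{t+1},\dots,\hat q_T$ are known. The *candidate* $\hat q_t^w$ is a least squares fit in $\mathcal H_t$ to the learning data $(X_{i,t},Y_{i,t}^w(\hat q))$, truncated at a fixed level larger than $L$. We compare three ways of defining $\hat q_t$.

*Schedule.* Put $\hat q_t=\hat q_t^{w_t}$ for deterministic $w_1,\dots,w_{T-1}$. This includes the responses of [11] and [14].

*Validation.* Put $\hat q_t=\hat q_t^{\hat w_t}$, where $\hat w_t$ maximizes

$$
\frac1{n_v}\sum_{i=n_l+1}^{n_l+n_v}\Big[f_t(X_{i,t})+1\{f_t(X_{i,t})<\hat q_t^w(X_{i,t})\}\big(Y_{i,t}^{T-t-1}(\hat q)-f_t(X_{i,t})\big)\Big]. \tag{3.1}
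$$

Ties are broken arbitrarily. This is rule (3.19) of [5].

*Mixture.* Put $\hat q_t=\sum_w\pi_{t,w}\hat q_t^w$ for deterministic weights $\pi_{t,w}\ge0$ with $\sum_w\pi_{t,w}=1$. Schedules are special mixtures.

## 4. Main theoretical results

We first identify the limit of these algorithms for fixed $T$. We use the following assumptions for $1\le t\le T-1$.

**(A1)** $q_t\in\mathcal H_t$.

**(A2)** For $t<r<T$, we have $\sup_x\mathbf P\{|f_r-q_r|(X_r)\le u\mid X_t=x\}\to0$ as $u\downarrow0$.

**(A3)** There is a finite measure $\nu_t$ on $\mathcal X$ such that, for all continuous $\psi$ with compact support,

$$
\frac1\varepsilon\mathbf E\,\psi\Big(X_t,\frac{(f_t-q_t)(X_t)}{\varepsilon}\Big)\to\iint\psi(x,u)\,\nu_t(dx)\,du\qquad(\varepsilon\downarrow0).
$$

**(A4)** The function $\sigma_t^2(x)=\operatorname{Var}(Y_t^{T-t-1}(q)\mid X_t=x)$ is continuous and positive, $\int|\phi_t|\,d\nu_t>0$, and the matrices

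$$
\Sigma_{t,r}=\mathbf E\big[\delta_{t,r}^2\,\phi_t(X_t)\phi_t(X_t)^\top\big]\qquad(t<r\le T)
$$

are positive definite.

Assumption (A3) expresses regularity of the exercise boundary. In the smooth case, $\nu_t$ is the surface measure on $\{f_t=q_t\}$, weighted by the density of $X_t$ divided by $|\nabla(f_t-q_t)|$.

Let $\Pi_t$ be the orthogonal projection of $L_2(\mu_t)$ onto $\mathcal H_t$, and put

$$
P_{t,s}\psi(x)=\mathbf E[I_{t,s+1}(q)\psi(X_s)\mid X_t=x].
$$

Let $\gamma_{t,r}\sim N(0,\Sigma_{t,r})$, and let $Z_t$ be a centered Gaussian field on $\mathcal H_t$ with

$$
Z_t(0)=0,\qquad \mathbf E|Z_t(\xi)-Z_t(\xi')|^2=\int|\xi-\xi'|\,\sigma_t^2\,d\nu_t .
$$

All these variables and fields are independent. Starting from $\xi_T=0$, define the limit candidates

$$
\xi_t^w=\Pi_tP_{t,s}\xi_s+\phi_t^\top G_t^{-1}\sum_{r=t+1}^s\gamma_{t,r}. \tag{4.1}
$$

For a mixture, put $\xi_t=\sum_w\pi_{t,w}\xi_t^w$. For validation, put $\xi_t=\xi_t^{w_t^*}$, where

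$$
w_t^*=\arg\max_w\Big\{Z_t(\xi_t^w)-\frac\kappa2\int(\xi_t^w)^2\,d\nu_t\Big\}. \tag{4.2}
$$

The parameter $\kappa$ describes the validation sample, about which we always assume

$$
n_v/n_l^{1/2}\to\infty,\qquad n_v/n_l^{3/2}\to\kappa^2\in[0,\infty). \tag{4.3}
$$

Every split in fixed proportions satisfies (4.3) with $\kappa=0$.

**THEOREM 4.1.** *Let $T$ be fixed and $n_l\to\infty$. For a mixture, under (A1) and (A2), the vector $(\sqrt{n_l}(\hat q_t-q_t))_{t<T}$ converges in distribution to $(\xi_t)_{t<T}$. For validation, under (A1)–(A4) and (4.3), the same holds, jointly with the convergence of $(\hat w_t)_{t<T}$ to $(w_t^*)_{t<T}$.*

**REMARK 4.2.** If $\kappa=0$, the law of $w_t^*$ given the candidates does not change when one function is added to all of them. In the limit, the choice depends on their relative positions but not on where the true continuation value lies.

We now turn to the dependence on $T$. Let $X_1,\dots,X_T$ be independent and uniform on $[0,1]$, and take

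$$
f_t(x)=\big(1-T(1-x)\big)^+,\qquad \mathcal H_t=\{\text{constants}\}. \tag{4.4}
$$

This is an asset selling problem. At each date an offer arrives with probability $1/T$, and its size is uniform on $[0,1]$. The regression space is a spline space of degree zero from [5], and it contains $q_t$. For each algorithm, define

$$
\mathcal R=\lim_{n_l\to\infty}n_l\,\mathbf E\mathcal L(\hat q).
$$

From now on, $c$ and $C$ denote positive absolute constants whose values may change.

**THEOREM 4.3.** *In model (4.4), the limit $\mathcal R$ exists for every mixture, and for validation under (4.3).*

*(a) For every schedule, $c\le\mathcal R\le C$.*

*(b) For validation, $\mathcal R\le C\{1+T^{2/3}(1+\kappa)^{-4/3}\}$. Moreover, there is an absolute constant $T_0$ such that, for $T\ge T_0$ and $0\le\kappa\le\sqrt T/\log T$,*

$$
c\,\frac{T^{2/3}}{(1+\kappa)^{4/3}}\le\mathcal R\le C\,\frac{T^{2/3}}{(1+\kappa)^{4/3}}.
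$$

**REMARK 4.4.** Remark 3.2 of [5] regards the size of the validation sample as less critical than that of the learning sample. In model (4.4), however, increasing $n_v$ from $n_l$ to $n_l^{3/2}$ leaves the order $T^{2/3}$ unchanged. The ratio to a schedule stays bounded for $\kappa\ge\sqrt T$, and it still diverges at $\kappa=\sqrt T/\log T$. There is no conflict with the theorems of [5], whose constants may depend on $T$.

Our last result shows that the candidates can be put to much better use. Let $\omega_j=\binom{2j}{j}4^{-j}$, and define the mixture $\pi^*$ by

$$
\pi^*_{t,w}=\omega_w-\omega_{w+1}\quad(w<T-t-1),\qquad \pi^*_{t,T-t-1}=\omega_{T-t-1}.
$$

**THEOREM 4.5.** *(a) Assume (A1) and (A2). Suppose that $\dim\mathcal H_t\le K$ for all $t$, and that $\operatorname{Var}(v_r(X_r)\mid X_{r-1})\le\bar\sigma^2$ almost surely for $2\le r\le T$. Then the limit error of the mixture $\pi^*$ satisfies*

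$$
\mathbf E\int\xi_t^2\,d\mu_t\le K\bar\sigma^2(2+\log T)^2\qquad(1\le t<T).
$$

*(b) In model (4.4), the mixture $\pi^*$ has $\mathcal R\le C(\log T)^2/T$, and every mixture has $\mathcal R\ge c(\log T)^2/T$.*

**REMARK 4.6.** For a schedule, the bound corresponding to (a) is $K\bar\sigma^2(T-t)$, and model (4.4) attains this order. The mixture needs no simulation beyond the learning data of Section 3. The comparison is between uses of the same data: the schedule $w=0$ alone could be run with shorter branches.

## 5. Behavior of the selection step

Let $\kappa=0$ and let the regression spaces consist of constants. Then (4.2) evaluates a two-sided Brownian motion at the candidates. Each of two candidates wins with probability $1/2$. Among three, the middle one wins with probability only $1/4$, because the increments to its two neighbors are independent and symmetric. With many candidates, this preference for the extremes becomes Lévy's arcsine law.

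The following heuristic gives the exponent; the proof is in Section 6. Choose units in which one step of a branch contributes variance of order one. Suppose that the errors selected so far cover a range $R$. After $\ell$ further dates, the most extreme of them produces candidates about $\sqrt\ell$ further out. Such a candidate wins with probability about $(\sqrt\ell/R)^{1/2}$. The waiting time for a win equals $\ell$ when $\ell=R^{2/5}$, so the range grows at speed $R^{-1/5}$. After $T$ dates it is $T^{5/6}$, whereas a schedule has errors of size $T^{1/2}$. The loss is quadratic in the error, which gives the ratio $T^{2/3}$.

Our results let $n_l\to\infty$ before $T\to\infty$. We have not evaluated the constants or run simulations. We also make no claim about misspecified spaces, where validation may be useful because the candidates can have different limits.

## 6. Proofs

We begin with two lemmas on a standard two-sided Brownian motion $B$. The first adapts the optional stopping approach to moving boundaries; compare Novikov [13].

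**LEMMA 6.1.** *Let $M\ge0$ be an integer, and let $z_m\in[(4m-1)^6,(4m+2)^6]$ for $1\le m\le M$. Then*

$$
\mathbf P\Big\{B(z_m)\le\sup_{[-1,1]}B\ \text{ for all }1\le m\le M\Big\}\le C(M+1)^{-3}.
$$

PROOF. We may assume $M\ge1$. Put $z_0=1$ and $W_m=\sup_{[-1,1]}B-B(z_m)$. Then $W_0\ge0$ and $\mathbf EW_0\le2$. The increments $\Delta_m=W_m-W_{m-1}$ are centered Gaussian variables with variance at most $Cm^5$. They are independent of each other and of $W_0$.

Let $\theta$ be the first $m$ with $W_m<0$, or $M+1$ if there is none. On $\{\theta\le M\}$,

$$
-W_\theta\le|\Delta_\theta|\le\theta^{8/3}+\sum_{i\le M}|\Delta_i|1\{|\Delta_i|>i^{8/3}\}.
$$

The last sum has expectation at most $C$, since $8/3>5/2$. Optional stopping therefore gives, for $1\le m\le M$,

$$
\mathbf E[W_m^+1\{\theta>m\}]\le C+\mathbf E(\theta\wedge m)^{8/3}.
$$

Both factors on the left are increasing functions of the independent variables $W_0,\Delta_1,\dots,\Delta_m$. By Harris' inequality they are nonnegatively correlated. Moreover, $\mathbf EW_m^+\ge\sqrt{(z_m-1)/(2\pi)}\ge m^3$. Hence $Q=\max_{1\le m\le M}m^3\mathbf P\{\theta>m\}$ satisfies

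$$
Q\le C+C\sum_{i\ge1}i^{5/3}\min(1,Qi^{-3})\le C(1+Q^{8/9}).
$$

Thus $Q\le C$, which proves the lemma. □

**LEMMA 6.2.** *Let $0<g\le z$, $\lambda\ge0$ and $\lambda z^{3/2}\le6$. Then*

$$
\mathbf P\{B(z)-\lambda z^2>B(x)-\lambda x^2\ \text{ for all }|x|\le z-g\}\ge c\sqrt{g/z}.
$$

PROOF. Put $W(r)=B(z-r)-B(z)$ and $\mu=2\lambda z$. Since $\lambda(z^2-(z-r)^2)\le\mu r$, it suffices that $W(r)+\mu r<0$ on $[g,2z]$.

Let $F=\{W<0\text{ on }[g,2z]\}$. The arcsine law and optional stopping at the first zero after $g$ give

$$
\mathbf P(F)=\frac1\pi\arcsin\sqrt{\frac g{2z}}\ge\frac1\pi\sqrt{\frac g{2z}},\qquad \mathbf E[-W(2z)1_F]=\sqrt{\frac g{2\pi}}.
$$

So $\mathbf E[-W(2z)\mid F]\le\sqrt{\pi z}$. By the Cameron–Martin formula and Jensen's inequality, the probability in question is at least

$$
\mathbf E\big[1_Fe^{\mu W(2z)-\mu^2z}\big]\ge\mathbf P(F)\,e^{-\mu\sqrt{\pi z}-\mu^2z}.
$$

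The claim follows from $\mu\sqrt z\le12$. □

Next we study the process to which (4.1) and (4.2) reduce in model (4.4). Put $\alpha=1/(40e^2)$. For $1\le k\le N$, let $S_k=(S_{k,\ell})_{1\le\ell\le k}$ be a random walk with independent centered Gaussian increments whose variances lie in $[\alpha,1]$. Let $B_k$ be a standard two-sided Brownian motion. All walks and Brownian motions are independent, and $\mathcal F_k$ is generated by those with index at most $k$. Given numbers $\lambda_k\ge0$, set $\eta_0=0$ and

$$
\begin{gathered}
\eta_{k,j}=\eta_j+S_{k,k-j}\qquad(0\le j<k),\\
J_k=\arg\max_j\{B_k(\eta_{k,j})-\lambda_k\eta_{k,j}^2\},\qquad \eta_k=\eta_{k,J_k}.
\end{gathered}\tag{6.1}
$$

The maximizer is almost surely unique, and the dynamics are invariant under a change of sign.

**PROPOSITION 6.3.** *(a) $\mathbf E\max_{k\le N}\eta_k^2\le CN^{5/3}$.*

*(b) If $\lambda_k>0$, then $\mathbf E\eta_k^2\le C(k+\lambda_k^{-4/3})$.*

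*(c) Let $N$ exceed a suitable absolute constant. Suppose that $\sqrt N(\log N)^{3/5}\le R\le N^{5/6}$ and that $\lambda_kR^{3/2}\le1$ for all $k\ge N/4$. Then $\mathbf E\eta_k^2\ge cR^2$ for $3N/4\le k\le N$.*

PROOF. Put $a=N^{1/6}$.

*Part (a).* We construct a barrier above the process and show that it is rarely pushed upward. Let $\Theta_0=1$ and

$$
\Theta_k=\max\Big\{1,\ \max_{\ell\le k}\frac{|S_{k,\ell}|}{a(1+\ell/a^2)^{2/3}}\Big\}.
$$

Apply the Gaussian maximal inequality on the dyadic ranges of $\ell/a^2$. For $x\ge1$ this gives

$$
\mathbf P\{\Theta_k>x\}\le2\sum_{m\ge0}\exp(-x^22^{(m-7)/3}).
$$

Thus every fixed moment of $\Theta_k$ is bounded by an absolute constant. Define

$$
b_0=N^{2/3},\qquad \rho_k=(\eta_k/a+\Theta_k^6-b_k)^+,\qquad b_{k+1}=b_k+a^{-2}+\rho_k .
$$

Then $\rho_0=0$, the variable $b_k$ is $\mathcal F_{k-1}$-measurable, and

$$
\max_{k\le N}\eta_k\le a\,b_{N+1}\le a\Big(3N^{2/3}+\sum_{k=1}^N\rho_k\Big). \tag{6.2}
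$$

Fix $k\ge1$, condition on $\mathcal F_{k-1}$ and $S_k$, and write $\Theta=\Theta_k$. For $i<k$ the definition of the barrier gives

$$
d_i:=b_k-\eta_i/a\ge\Theta_i^6+(k-i)/a^2 .
$$

Introduce the rescaled depths

$$
y_i=d_i^{1/6}/\Theta,\qquad x_i=(b_k-\eta_{k,i}/a)/\Theta^6 .
$$

Since $|S_{k,k-i}|/a\le\Theta d_i^{2/3}$, we have

$$
|x_i-y_i^6|\le y_i^4. \tag{6.3}
$$

For $1\le i<k$ and $i'=J_i$, we have

$$
|d_i-d_{i'}|=|S_{i,i-i'}|/a\le d_i^{1/6}d_{i'}^{2/3}\le\max(d_i,d_{i'})^{5/6}.
$$

It follows that $|d_i^{1/6}-d_{i'}^{1/6}|\le1$, and hence

$$
|y_i-y_{J_i}|\le1. \tag{6.4}
$$

By (6.3), all $x_i$ are at least $-1$. Therefore $\rho_k=\Theta^6(1-x_{J_k})^+\le2\Theta^6$, and $\rho_k$ vanishes unless $x_{J_k}<1$.

Suppose that some $j<k$ has $x_j<1$; otherwise $\rho_k=0$. Then $y_j<2$ by (6.3). Put $M=\lfloor N^{1/9}/(6\Theta)\rfloor$ and follow the ancestors $j,J_j,J_{J_j},\dots,0$. Along this line, $y$ moves from below $2$ to $y_0\ge6M$, with steps of size at most one by (6.4). For each $1\le m\le M$ there is thus an ancestor $i_m$ with $y_{i_m}\in[4m,4m+1]$. By (6.3),

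$$
z_m:=x_{i_m}\in[(4m-1)^6,(4m+2)^6].
$$

We have $\Theta^6z_m\le(6M\Theta)^6\le b_k$. Hence the candidates $\eta_{k,i_m}$ are nonnegative and lie below every candidate with $x_i<1$. They are therefore penalized no more than such a candidate in (6.1). Consequently, $\rho_k>0$ implies the event of Lemma 6.1 for the Brownian motion

$$
B(x)=(a\Theta^6)^{-1/2}\{B_k(a(b_k-\Theta^6x))-B_k(ab_k)\}.
$$

The conditional probability of $\{\rho_k>0\}$ is thus at most $C\Theta^3N^{-1/3}$. Integrating over $S_k$, we obtain

$$
\mathbf E[\rho_k+\rho_k^2\mid\mathcal F_{k-1}]\le CN^{-1/3}.
$$

Expanding the square gives $\mathbf E(\sum_k\rho_k)^2\le CN^{4/3}$. Now (a) follows from (6.2) and symmetry.

*Part (b).* Put $\Gamma=\sup_x\{|B_k(x)|-\lambda_kx^2/2\}$. Brownian scaling gives $\mathbf E\Gamma=C\lambda_k^{-1/3}$. Comparing the winner with the candidate $\eta_{k,0}=S_{k,k}$ yields

$$
\eta_k^2\le3S_{k,k}^2+4\Gamma/\lambda_k ,
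$$

which proves (b).

*Part (c).* Put $m_i=\max_{j\le i}|\eta_j|$ and $\ell_0=\lceil a^2\rceil$. For large $N$, the interval $[N/4,3N/4)$ contains $\lfloor N^{2/3}/8\rfloor$ consecutive blocks of $2\ell_0$ steps. Call the block $\{i+1,\dots,i+2\ell_0\}$ successful if $m_i>R$ or $m_{i+2\ell_0}\ge m_i+a$.

Condition on $\mathcal F_i$ and suppose $m_i\le R$. By symmetry we may assume $\eta_j=m_i$ for some $j\le i$. Let $k$ be one of the last $\ell_0$ steps of the block. The variance of $S_{k,k-j}$ lies in $[\alpha a^2,N]$, and $R/\sqrt N\to\infty$. Hence $2a\le S_{k,k-j}\le R$ with probability at least $c$, independently of $\mathcal F_{k-1}$. On this event, apply Lemma 6.2 with $z=\eta_{k,j}\le2R$ and $g=a$. We get

$$
\mathbf P\{|\eta_k|\ge m_i+a\mid\mathcal F_{k-1}\}\ge c\sqrt{a/R}\ge cN^{-1/3}.
$$

Each block is therefore successful with conditional probability at least $1-(1-cN^{-1/3})^{\ell_0}\ge p$, where $p\in(0,1)$ is an absolute constant.

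By comparison with a binomial variable, at least a fraction $p/2$ of the blocks is successful, with probability tending to one. In that case some $j<3N/4$ has $|\eta_j|\ge\beta R$, where $\beta=p/20$. Moreover,

$$
\mathbf P\Big\{\max_{k,\ell}|S_{k,\ell}|>R\Big\}\le2Ne^{-R^2/(2N)}\to0 .
$$

Outside this event, the first such $j$ also has $|\eta_j|\le2R$. Thus, for large $N$, with probability at least $1/2$ there is a $j<3N/4$ with $\beta R\le|\eta_j|\le2R$.

Let $k\ge3N/4$, condition on $\mathcal F_{k-1}$, and take such a $j$, say with $\eta_j>0$. With probability at least $1/3$ we have $0\le S_{k,k-j}\le R$, so that $z=\eta_{k,j}\in[\beta R,3R]$. Lemma 6.2 with $g=z/2$ then gives $|\eta_k|\ge\beta R/2$ with probability at least $c$. This proves (c). □

PROOF OF THEOREM 4.1. Put $\varepsilon=n_l^{-1/2}$, and consider functions $h$ with $\|h_r-q_r\|_\infty=O(\varepsilon)$ for $r>t$. On $D_r(h)$ we have $|f_r-q_r|(X_r)=O(\varepsilon)$. By (2.1) and (A2), uniformly in $x$ and in such $h$,

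$$
\begin{aligned}
\mathbf E[Y_t^w(h)\mid X_t=x]&=q_t(x)+P_{t,s}(h_s-q_s)(x)+o(\varepsilon),\\
\mathbf E[|Y_t^w(h)-Y_t^w(q)|^2\mid X_t=x]&=o(1).
\end{aligned}\tag{6.5}
$$

*Step 1: mixtures.* Write $\hat e_r=(\hat q_r-q_r)/\varepsilon$. Assume by induction that, for $r>t$, it is bounded in probability and belongs to $\mathcal H_r$ with probability tending to one. Condition on the original paths and on the branches from later dates. The branches from date $t$ are then independent. Applying (6.5) to the conditional mean and variance gives

$$
\begin{aligned}
\varepsilon\sum_{i\le n_l}\phi_t(X_{i,t})\{Y_{i,t}^w(\hat q)-q_t(X_{i,t})\}
={}&\sum_{r=t+1}^s\hat\gamma_{t,r}\\
&+\frac1{n_l}\sum_{i\le n_l}\phi_t(X_{i,t})P_{t,s}\hat e_s(X_{i,t})+o_{\mathbf P}(1).
\end{aligned}
$$

Here $\hat\gamma_{t,r}=\varepsilon\sum_{i\le n_l}\phi_t(X_{i,t})\delta_{i,t,r}$, and $\delta_{i,t,r}$ is $\delta_{t,r}$ evaluated on the $i$th branch.

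Apply the law of large numbers to each basis function of $\mathcal H_s$. It allows us to replace the last average by $\int\phi_tP_{t,s}\hat e_s\,d\mu_t$, even though $\hat e_s$ depends on the original paths. The empirical Gram matrix converges to $G_t$. By (A1) and the normal equations, $(\hat q_t^w-q_t)/\varepsilon$ satisfies (4.1) up to $o_{\mathbf P}(1)$, with $\hat e_s$ and $\hat\gamma_{t,r}$ in place of $\xi_s$ and $\gamma_{t,r}$. In particular, truncation is inactive with probability tending to one, and the induction continues.

The summands of the $\hat\gamma_{t,r}$ are bounded and centered. For equal $t$ they are uncorrelated as martingale differences. For different $t$ they are uncorrelated because the branches are independent and the summands centered given the original path. The central limit theorem gives joint convergence to the $\gamma_{t,r}$. This proves the assertion for mixtures, jointly for all of the finitely many schedules $\mathbf w$.

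*Step 2: the criteria.* Run all schedules on the same data, and condition on the learning data. By Step 1 and Skorokhod's representation, we may assume that their rescaled errors $\hat e_t^{\mathbf w}$ are deterministic and converge uniformly to functions $\xi_t^{\mathbf w}$. For the $i$th validation path, put

$$
U_i=(f_t-q_t)(X_{i,t})/\varepsilon,\qquad \chi_i=1\{U_i<\hat e_t^{\mathbf w}(X_{i,t})\}-1\{U_i<0\}.
$$

Up to a positive factor and an additive term not depending on $w_t$, criterion (3.1) equals

$$
C_t^{\mathbf w}=(n_v\varepsilon)^{-1/2}\sum_i\chi_i\{Y_{i,t}^{T-t-1}(\hat q^{\mathbf w})-f_t(X_{i,t})\}.
$$

On $\{\chi_i\ne0\}$ the variable $U_i$ is bounded, and this event has probability $O(\varepsilon)$ by (A3). By (6.5), given $X_{i,t}$, the expression in braces has mean $-\varepsilon U_i+o(\varepsilon)$ and variance $\sigma_t^2(X_{i,t})+o(1)$.

Write $\chi_y(u)=1\{u<y\}-1\{u<0\}$. Then

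$$
\int u\chi_y(u)\,du=\frac{y^2}2,\qquad \int\chi_y\chi_{y'}\,du=\frac{|y|+|y'|-|y-y'|}{2}.
$$

Assumption (A3) also applies to these discontinuous integrands, because graphs of functions are null sets for $\nu_t(dx)\,du$. Since $n_v\varepsilon^3\to\kappa^2$, we obtain

$$
\mathbf EC_t^{\mathbf w}\to-\frac\kappa2\int(\xi_t^{\mathbf w})^2d\nu_t,\qquad
\operatorname{Cov}(C_t^{\mathbf w},C_t^{\mathbf w'})\to\operatorname{Cov}\big(Z_t(\xi_t^{\mathbf w}),Z_t(\xi_t^{\mathbf w'})\big).
$$

For different dates, conditioning on the original path shows that the covariance is $O(\varepsilon^2)$. The summands are uniformly $O((n_v\varepsilon)^{-1/2})=o(1)$. By the Lindeberg–Feller theorem, all criteria converge jointly to the expressions in (4.2).

*Step 3: selection.* The validated algorithm is obtained from this finite array of errors and criteria by successive maximizations. This operation is continuous wherever there are no ties.

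Consider two schedules that agree after $t$ and have $w_t<w_t'$. The difference of their limit errors at $t$ is the sum of $\phi_t^\top G_t^{-1}\gamma_{t,t+w_t'+1}$ and a term independent of it. By (A4), this difference is almost surely nonzero in $L_1(\nu_t)$. The difference of the two limit criteria then has positive conditional variance. Ties thus have probability zero, and the continuous mapping theorem completes the proof. □

PROOF OF THEOREM 4.3. In model (4.4), $q_t=q_{t+1}+(1-q_{t+1})^2/(2T)$, so $0<q_t<1/2$ for $t<T$. Put $A_0=1$ and

$$
A_t=\prod_{r=1}^t\Big(1-\frac{1-q_r}{T}\Big)\in[e^{-1},1]\qquad(1\le t<T).
$$

The one-step variances are

$$
u_r=\operatorname{Var}v_r(X_r)=\frac{(1-q_r)^3}{3T}-\frac{(1-q_r)^4}{4T^2}\in\Big[\frac1{40T},\frac1T\Big].
$$

Assumptions (A1)–(A4) hold. The measure $\nu_t$ is a point mass of size $1/T$, and

$$
\Sigma_{t,r}=\frac{A_{r-1}}{A_t}u_r,\qquad \sigma_t^2=\sum_{r>t}\Sigma_{t,r},\qquad P_{t,s}1=\frac{A_s}{A_t}\quad(s<T).
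$$

We first show that $\mathcal R$ exists. For a mixture, given the later branches, $\hat q_t^w$ is an average of $n_l$ independent, identically distributed variables in $[0,1]$. By (2.1), their mean differs from $q_t$ by at most $2\sum_{r>t}|\hat q_r-q_r|$. Induction gives $\mathbf E|\hat q_t-q_t|^4=O(n_l^{-2})$ for fixed $T$. The same holds for validation, whose output is that of one of finitely many schedules.

In particular, all $\hat q_t$ with $t<T$ are positive outside an event of probability $O(n_l^{-2})$. When they are, (2.2) reads

$$
\mathcal L(\hat q)=\frac1{2T}\sum_{t=1}^{T-1}\hat A_{t-1}(\hat q_t-q_t)^2,
$$

where $\hat A_t$ is defined as $A_t$ with $\hat q$ in place of $q$. Theorem 4.1 and uniform integrability give

$$
\mathcal R=\frac1{2T}\sum_{t=1}^{T-1}A_{t-1}\mathbf E\xi_t^2. \tag{6.6}
$$

Now put $N=T-1$, $k=T-t$, $\eta_0=0$ and $\eta_k=\sqrt T A_t\xi_t$. Then

$$
\frac1{2T^2}\sum_{k=1}^N\mathbf E\eta_k^2\le\mathcal R\le\frac{e^2}{2T^2}\sum_{k=1}^N\mathbf E\eta_k^2. \tag{6.7}
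$$

By (4.1), the rescaled candidates are

$$
\sqrt TA_t\xi_t^w=\eta_{k-w-1}+S_{k,w+1},
$$

where the increments of $S_k$ have variances $TA_tA_{r-1}u_r\in[\alpha,1]$. For a schedule, $\eta_k$ is a sum of $k$ such independent increments. Thus $\alpha k\le\mathbf E\eta_k^2\le k$, and (a) follows from (6.7).

For validation, Brownian scaling turns (4.2) into (6.1) with

$$
\lambda_k=\frac{\kappa}{2\sigma_tA_t^{3/2}T^{5/4}}.
$$

Since $k/(40eT)\le\sigma_t^2\le1$, we have $\lambda_k\ge\kappa T^{-5/4}/2$ for all $k$. For $k\ge N/4$ we also have $\lambda_k\le C_0\kappa T^{-5/4}$, with an absolute constant $C_0\ge1$.

Use Proposition 6.3(a) if $\kappa\le1$ and Proposition 6.3(b) if $\kappa>1$. In both cases

$$
\mathbf E\eta_k^2\le C\{T+T^{5/3}(1+\kappa)^{-4/3}\}.
$$

With (6.7), this proves the upper bounds in (b), because $T^{2/3}(1+\kappa)^{-4/3}\ge c$ when $\kappa\le\sqrt T/\log T$.

For the lower bound, take $R=N^{5/6}\{C_0(1+\kappa)\}^{-2/3}$. Then $R\le N^{5/6}$ and $\lambda_kR^{3/2}\le1$ for $k\ge N/4$. The condition $\kappa\le\sqrt T/\log T$ gives $R\ge c\sqrt N(\log N)^{2/3}$. So Proposition 6.3(c) applies for $T\ge T_0$, and (6.7) yields

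$$
\mathcal R\ge cR^2/T\ge cT^{2/3}(1+\kappa)^{-4/3}. \qquad\square
$$

PROOF OF THEOREM 4.5. *Part (a).* For $\pi^*$, recursion (4.1) becomes

$$
\xi_t=\sum_{s=t+1}^{T-1}p_{s-t}\Pi_tP_{t,s}\xi_s+\zeta_t,\qquad \zeta_t=\phi_t^\top G_t^{-1}\sum_{r>t}\omega_{r-t-1}\gamma_{t,r},
$$

where $p_\ell=\omega_{\ell-1}-\omega_\ell$. The $\zeta_t$ are independent and centered. Since $\Sigma_{t,r}\preceq\bar\sigma^2G_t$,

$$
\mathbf E\int\zeta_t^2\,d\mu_t\le K\bar\sigma^2\Omega,\qquad \Omega=\sum_{j<T}\omega_j^2 .
$$

Each $\Pi_tP_{t,s}$ is a contraction from $L_2(\mu_s)$ to $L_2(\mu_t)$. Iterating the recursion gives $\xi_t=\sum_{s\ge t}U_{t,s}\zeta_s$ with deterministic operators $U_{t,s}$. The norm of $U_{t,s}$ is at most the coefficient of $z^{s-t}$ in $(1-\sum_\ell p_\ell z^\ell)^{-1}$.

Now $\sum_j\omega_jz^j=(1-z)^{-1/2}$, and hence $\sum_\ell p_\ell z^\ell=1-(1-z)^{1/2}$. The coefficient is therefore $\omega_{s-t}$. By independence,

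$$
\mathbf E\int\xi_t^2\,d\mu_t\le K\bar\sigma^2\Omega^2.
$$

Finally, $\omega_j^2\le1/(\pi j)$ for $j\ge1$, so $\Omega\le2+\log T$.

*Part (b).* The upper bound follows from (a) with $K=1$ and $\bar\sigma^2=1/T$, together with (6.6).

For the lower bound, use the variables $\eta_k$ of the preceding proof. Write $S_{k,\ell}=\sum_{r=k-\ell+1}^kg_{k,r}$, where the $g_{k,r}$ are independent with variances at least $\alpha$. For any mixture there are deterministic $N\times N$ matrices $U$ and $U'$ such that

$$
\eta_k=\sum_iU_{k,i}\sum_{r\le i}U'_{i,r}g_{i,r},\qquad U'_{i,r}=0\quad(r>i).
$$

Replace every $g_{i,r}$ by a number $x_r$ not depending on $i$. Since the weights sum to one, induction gives $\eta_k=x_1+\dots+x_k$. Hence $UU'=\Delta$, the lower triangular matrix of ones.

Let $\|\cdot\|_*$ denote the trace norm. By the Cauchy–Schwarz and triangle inequalities,

$$
\sum_k\mathbf E\eta_k^2\ge\alpha\sum_i|U_{\cdot,i}|^2|U'_{i,\cdot}|^2\ge\frac\alpha N\Big(\sum_i|U_{\cdot,i}|\,|U'_{i,\cdot}|\Big)^2\ge\frac\alpha N\|\Delta\|_*^2 .
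$$

The singular values of $\Delta$ are known (see [7]) to be

$$
\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\ge\frac{2N+1}{(2j-1)\pi}\qquad(1\le j\le N).
$$

Thus $\|\Delta\|_*\ge(N/\pi)\log T$, and (6.7) gives $\mathcal R\ge c(\log T)^2/T$. □

The Brownian facts used above (the arcsine law, the Cameron–Martin formula and the maximal inequality) can be found in [10].
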